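\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PL}{\textsc{PLSoftMax}}
\newcommand{\FR}{\textsc{FracSoftMax}}
\newcommand{\First}{\textsc{First}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Price of Cyclic Monotonicity for Soft-Max Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
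\maketitle

\begin{abstract}
The soft-max functions in common use are gradients of convex functions. The piecewise linear soft-max of Epasto, Mahdian, Mirrokni and Zampetakis is not. Its Lipschitz constant is optimal, up to a constant factor, for all pairs of $\ell_p$ norms at once. We ask whether a gradient can do the same, and show that it cannot: on $d$ options, the best gradient loses a factor $\Theta(\log\log d)$. More generally, we determine the cost of every condition in the classical hierarchy between monotone maps and gradients. For each $2\le k\le\infty$, the best $k$-cyclically monotone soft-max function loses a factor
\[
\Theta\big((\log\log d)^{1-2/k}\big),
\]
with constants independent of $k$. The lower bound integrates the inverse of the soft-max function over a holomorphic disc. The upper bound is attained by a new sparse soft-max function whose thresholds are coupled by fractional integration. For arbitrary norms, the largest possible price of being a gradient is $\Theta(\log d)$.
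\end{abstract}

\section{Introduction}

A soft-max function turns the values of $d$ options into a distribution over the options. The distribution should lose at most $\delta$ against the best option, and it should move little when the values move. The usual way to build such a function is to maximize the expected value minus a convex regularizer. This gives the exponential mechanism, sparsemax \cite{MA16} and entmax \cite{PNM19}, and it always gives the gradient of a convex function.

Being a gradient has useful consequences. It is what makes $f(x)-y$ the gradient of a convex classification loss \cite{BMN20}, and what makes $f$ usable for smoothing a maximum in convex optimization. It is also the condition under which payments can make the allocation rule $f$ exactly truthful \cite{Roc87}.

Epasto, Mahdian, Mirrokni and Zampetakis \cite{EMMZ20} built a soft-max function, \PL, directly from its Jacobians. Its $(\ell_p,\ell_q)$-Lipschitz constant is $O(\min\{p,\frac q{q-1},\log d\}/\delta)$. This is optimal for every $p$ and $q$, although the function depends on neither. For example, changing any $s$ values by $\varepsilon$ moves its output by $O(\varepsilon\log(2s)/\delta)$ in $\ell_1$, for every $s$. But the Jacobians of \PL\ are not symmetric, so it is not a gradient. Is that an accident of the construction, or does the guarantee require it?

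We show that the guarantee requires it. Call the \emph{overhead} of a soft-max function the largest factor, over all $p$ and $q$, by which it misses the optimal Lipschitz constant. Every gradient has overhead $\Omega(\log\log d)$, and this is tight.

We then determine how much of the gradient property can be kept at a given overhead. A continuous map is the gradient of a convex function exactly when it satisfies a certain inequality on every finite cycle of inputs. It is \emph{$k$-monotone} if it satisfies the inequality on cycles of length $k$. \PL\ is $2$-monotone. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that the least overhead of a $k$-monotone soft-max function is
\[
\Theta\big((\log\log d)^{1-2/k}\big).
\]
So cycles of length three already rule out a bounded overhead, and every increase in the length raises the exponent. The lower bound needs approximation only in expectation. The matching construction, \FR, never picks an option more than $\delta$ below the best.

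Finally, we let the function depend on the norms. For a single pair $(\ell_p,\ell_q)$, gradients are optimal up to a constant. For one fixed pair of permutation-invariant norms, the whole hierarchy reappears. For arbitrary norms the price of being a gradient can reach $\Theta(\log d)$, and no more. The extremal norm arises in pricing, and it leads to a better guarantee for approximately truthful digital goods auctions than those in \cite{EMMZ20}.

\subsection{Related Work}

Besides \cite{EMMZ20}, the closest work is that of Samakhoana and Grimmer \cite{SG25}. They prove lower bounds for convex smoothings of the maximum in one $\ell_p$ norm at a time, by telescoping the convex function over inputs with growing supports. We also use geometrically growing blocks, but for finite $k$ there is no function to telescope. Goldberg, Fanti and Shah \cite{GFS26} study the $\ell_1$ tradeoff for selecting several options. These works do not separate gradients from other soft-max functions.

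Cyclic monotonicity is due to Rockafellar \cite{Roc66}. Asplund \cite{Asp70} showed that a linear map is $k$-monotone exactly when its numerical range lies in the sector $|\arg z|\le\pi/k$. We use the Fourier computation behind this fact in both directions. In mechanism design, $2$-monotonicity implies cyclic monotonicity for rules with finite range on convex domains \cite{SY05}. Archer and Kleinberg \cite{AK14} identified circulation around small loops as the obstruction for general rules. Our results measure how much smoothness such circulation buys.

Several of our tools are classical. Conformal maps onto sectors are the standard extremal examples for conjugate functions \cite{Pic72}. The sign pattern in Lemma~\ref{lem:T}(3) is that of the shifted Gr\"unwald scheme for fractional derivatives \cite{MT04}. The martingale argument for gradients in Theorem~\ref{thm:general} follows Pisier \cite{Pis75}. The rule \First\ in that theorem combines the first-above-threshold idea from differential privacy \cite{DR14} with a random target, as in \cite{GH03}. Dwork and Feldman \cite{DF18} obtained a related dimension-free stability bound for predicting thresholds.

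\section{Definitions and Preliminaries}

Throughout, $d\ge3$, $\Delta_{d-1}$ is the probability simplex in $\R^d$, and $p'=p/(p-1)$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

\paragraph{Approximation.} Following \cite{EMMZ20}, a \emph{soft-max function} is a map $f:\R^d\to\Delta_{d-1}$. It is \emph{$\delta$-approximate} if $\ip{f(x)}{x}\ge\max x-\delta$ for all $x$. It is \emph{$\delta$-approximate in the worst case} if $f_i(x)>0$ implies $x_i\ge\max x-\delta$. Rescaling the input preserves the product of $\delta$ and any Lipschitz constant, so in proofs we take $\delta=1$.

\paragraph{Overhead.} Let $\Lip_{p,q}(f)$ be the Lipschitz constant of $f$ from $\ell_p$ to $\ell_q$. The \emph{overhead} of a $\delta$-approximate $f$ is
\[
\sup_{1\le p,q\le\infty}\frac{\delta\,\Lip_{p,q}(f)}{b(p,q)},\qquad\text{where } b(p,q)=\min\{p,\ q',\ \ln(ed)\}.
\]
The reason for this benchmark is that the least possible value of $\delta\Lip_{p,q}(f)$ is $\Theta(b(p,q))$. The upper bound is \cite[Theorem 4.3]{EMMZ20}. For the lower bound, keep $s=\min\{d,\lfloor e^{b(p,q)}\rfloor\}$ coordinates, send the others to $-\infty$, and take a subsequential limit. The limit is $\delta$-approximate and has $\Lip_{\infty,1}\le e^2\Lip_{p,q}(f)$, while \cite[Theorem 4.4]{EMMZ20} gives $\Lip_{\infty,1}=\Omega(\log s/\delta)$.

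\paragraph{Cyclic monotonicity.} A map $f$ is \emph{$k$-monotone} ($k$-cyclically monotone) if
\begin{equation}\label{eq:cyc}
\sum_{j=1}^k\ip{f(x^j)}{x^{j+1}-x^j}\le0\qquad\text{for all }x^1,\dots,x^k,\text{ where }x^{k+1}=x^1 .
\end{equation}
The condition gets stronger as $k$ grows, and $k=2$ is ordinary monotonicity. It is preserved by sums, by averages, and by inversion (reverse the cycle). We call $f$ \emph{$\infty$-monotone} if it is $k$-monotone for all $k$. A continuous map is $\infty$-monotone exactly when it is the gradient of a convex function \cite{Roc66}, and we then call it a \emph{gradient}.

\paragraph{The Macaev norm.} Let $u_1^*\ge\dots\ge u_d^*$ be the sorted absolute values of $u$, and let $\|u\|_M=\sum_iu_i^*/i$. H\"older's inequality and $\sum_i i^{-p'}\le p$ give
\begin{equation}\label{eq:mac}
\|u\|_M\le\min\{p,\ln(ed)\}\,\|u\|_p .
\end{equation}

\section{The Piecewise Linear Soft-Max}\label{sec:pl}

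\PL\ is defined in \cite{EMMZ20} through a family of matrices. It has an equivalent description: draw a threshold uniformly from $[\max x-\delta,\max x]$, and pick a uniformly random option above it.

\begin{proposition}\label{prop:pl}
\PL\ is $2$-monotone and is not a gradient. It has overhead at most $2$, and it is $(2/\delta)$-Lipschitz from $\|\cdot\|_M$ to $\ell_1$.
\end{proposition}

The proof is in Appendix~\ref{app:pl}. This settles the case $k=2$.

\section{\FR: A $k$-Monotone Function with Optimal Overhead}

\subsection{Construction of \FR}

Fix $3\le k\le\infty$, and put $\alpha=2/k$ and $n=\lceil\log_2\ln(ed)\rceil$. The function has $n$ levels. Level $r$ has a threshold $\psi_r$, and it gives option $i$ the probability $\varphi_r(x_i-\psi_r)$, where
\[
\varphi_r(u)=\exp(1-2^r/u)\quad\text{for }u>0,\qquad \varphi_r(u)=0\quad\text{for }u\le0 .
\]
Higher levels are suited to larger groups of nearly tied options. A level that carries much probability must lie well above the next level, so that large groups fall through to that next level. The gaps between the levels add up to the approximation error.

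Let $m_r$ be the total probability of level $r$. Taking the gap $\psi_r-\psi_{r+1}$ to be $m_r$ gives total gap at most $1$, but only $2$-monotonicity. Taking it to be $m_1+\dots+m_r$ gives a gradient, but total gap up to $n-1$. We use a fractional sum in between. Let
\[
\kappa_j=\prod_{l=1}^j\Big(1-\frac\alpha l\Big)\quad(j\ge0),\qquad\kappa_j=0\quad(j<0),\qquad\text{so that}\quad\sum_j\kappa_jz^j=(1-z)^{\alpha-1}.
\]
Define $n\times n$ matrices by
\[
G_{rs}=\sum_{l=r}^{n-1}\kappa_{l-s},\qquad P_{rs}=(2/3)^{|r-s|},\qquad T=G-\tfrac1{40}P .
\]
The correction $P$ makes the gaps dominate a slowly varying sequence.

\begin{definition}[\FR]\label{def:fr}
Given $x\in\R^d$, let $(m,\psi)\in\Delta_{n-1}\times\R^n$ solve
\begin{equation}\label{eq:fix}
m_r=\sum_{i=1}^d\varphi_r(x_i-\psi_r)\quad(1\le r\le n),\qquad\psi\in Tm+\R\one .
\end{equation}
Put $f_i(x)=\sum_r\varphi_r(x_i-\psi_r)$, and define $\FR^\delta_k(x)=f(6n^{1-\alpha}x/\delta)$.
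\end{definition}

\begin{theorem}\label{thm:upper}
Let $3\le k\le\infty$ and $\delta>0$. The system \eqref{eq:fix} has a unique solution, and $\FR_k^\delta$ is a $C^\infty$ soft-max function with the following properties.
\begin{enumerate}
\item It is $\delta$-approximate in the worst case.
\item It is $k$-monotone.
\item Its overhead is $O((\log\log d)^{1-2/k})$. Its Lipschitz constant from $\|\cdot\|_M$ to $\ell_1$ is $O((\log\log d)^{1-2/k}/\delta)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\subsection{Lower Bound and Comparison with \PL}\label{sec:lower}

The matching lower bound uses only the dual pairs $(\ell_p,\ell_{p'})$.

\begin{theorem}\label{thm:lower}
Let $2\le k\le\infty$. Let $f$ be a $\delta$-approximate, $k$-monotone soft-max function with
\[
\|f(x)-f(y)\|_{p'}\le\frac{\Lambda p}{\delta}\,\|x-y\|_p\qquad\text{for all }x,y\in\R^d\text{ and all }2\le p<\infty .
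\]
Then $\Lambda=\Omega((\log\log d)^{1-2/k})$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $b(p,p')\le p$, we obtain the full tradeoff.

\begin{corollary}\label{cor:main}
For $2\le k\le\infty$, the least overhead of a $k$-monotone, $\delta$-approximate soft-max function is $\Theta((\log\log d)^{1-2/k})$. The same holds for approximation in the worst case.
\end{corollary}

In particular no regularizer, separable or not, reproduces the guarantee of \PL\ up to a constant factor.

\section{Other Norms}\label{sec:other}

Now suppose that the norms are known before the function is chosen. For $\ell_p$ norms the price disappears, because entmax \cite{PNM19} can be tuned to the pair.

\begin{proposition}\label{prop:entmax}
For every $p,q$ there is a gradient soft-max function that is $\delta$-approximate in the worst case and has $\Lip_{p,q}=O(b(p,q)/\delta)$.
\end{proposition}

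Knowing the norms does not help in general. Proposition~\ref{prop:pl}, Theorems~\ref{thm:upper} and~\ref{thm:lower}, and \eqref{eq:mac} give the following at once.

\begin{corollary}
For $2\le k\le\infty$, the least Lipschitz constant from $\|\cdot\|_M$ to $\ell_1$ of a $k$-monotone, $\delta$-approximate soft-max function is $\Theta((\log\log d)^{1-2/k}/\delta)$.
\end{corollary}

Without permutation invariance the price can be exponentially larger. Define the \emph{variation norm} $\|u\|_V=|u_1|+\sum_{i<d}|u_{i+1}-u_i|+|u_d|$. Let $\First^\delta$ draw a threshold uniformly from $[\max x-\delta,\max x]$ and pick the first option above it. Averaging \First\ over all orders of the options gives \PL.

\begin{theorem}\label{thm:general}
Let $\delta>0$.
\begin{enumerate}
\item For any norms on the input and the output, the exponential mechanism with parameter $\ln d/\delta$, which is a $\delta$-approximate gradient, has Lipschitz constant at most $8\ln d$ times that of any $\delta$-approximate soft-max function.
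\item $\First^\delta$ is $2$-monotone, $\delta$-approximate in the worst case, and $(1/\delta)$-Lipschitz from $\|\cdot\|_V$ to $\ell_1$.
\item Let $f$ be $\delta$-approximate and $L$-Lipschitz from $\|\cdot\|_V$ to $\ell_1$. If $f$ is a gradient, then $L\ge\lfloor\log_2d\rfloor/(32\delta)$. If $f$ is $3$-monotone, then $L\ge\lfloor\log_2d\rfloor^{1/10}/(32\delta)$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:other}. Over all pairs of norms, the largest price of being a gradient is therefore $\Theta(\log d)$. For finite $k\ge3$ we do not determine the largest price over all pairs of norms. It lies between $\Omega((\log d)^{1/10})$ and $O(\log d)$.

\section{Applications}

\paragraph{Smoothing the maximum.} Let $\Phi$ be convex and differentiable, with $|\Phi(x)-\max x|\le\delta$ for all $x$. Then $\nabla\Phi$ is a $2\delta$-approximate soft-max function \cite[(1.3) and Lemma 2.2]{SG25}. By Theorem~\ref{thm:lower}, there is a $p\ge2$ for which the $\ell_p$-smoothness constant of $\Phi$ is $\Omega(p\log\log d/\delta)$.

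\paragraph{Exact truthfulness.} Consider the mechanism that applies $f$ to the sum of the agents' reported valuations in $\R^d$. By Rochet's theorem \cite{Roc87}, payments can make it truthful in expectation exactly when $f$ is $\infty$-monotone. So no payments make \PL\ truthful, whereas $\FR_\infty$ admits truthful payments. Among truthful mechanisms of this form, its overhead is optimal up to a constant factor.

\paragraph{Digital goods.} Consider $N$ bidders with values in $[0,1]$ and unlimited supply, and let $\mathrm{OPT}$ be the best revenue from a single price. The $\varepsilon$-incentive compatible auctions of \cite[Appendix D]{EMMZ20} lose $O(\varepsilon^{-1}\sqrt{\mathrm{OPT}})$ or $O(\varepsilon^{-1}\log(N\cdot\mathrm{OPT}))$ in the worst case. A rule that is not a gradient removes the dependence on the size of the market.

\begin{corollary}
There is an individually rational, $\varepsilon$-incentive compatible auction whose revenue is always at least $\mathrm{OPT}-1-1/\varepsilon$.
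\end{corollary}

\begin{proof}
For $1\le j\le N$, let $x_j$ be the revenue of the price $j/N$ on the bids. Then $\max x\ge\mathrm{OPT}-1$. Choose the price by $\First^{1/\varepsilon}(x)$ and sell to everyone who bids at least that price. Changing one bid adds or subtracts a vector that equals $j/N$ on an interval and vanishes elsewhere. Its variation norm is at most $2$, so the price distribution moves by at most $\varepsilon$ in total variation. At any fixed price, a truthful bid is optimal and yields utility in $[0,1]$. Hence a lie gains at most $\varepsilon$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:pl}}\label{app:pl}

All the functions for which we prove upper bounds are $C^1$, or continuous and piecewise linear. It therefore suffices to bound their Jacobians, and the following lemma is our main tool for this.

\begin{lemma}\label{lem:rows}
Suppose that, for each $i$, row $i$ and column $i$ of $J\in\R^{d\times d}$ have $\ell_1$ norm at most $a_i$. Then $\|J\|_{p\to q}\le\min\{\|a\|_{p'},\|a\|_q\}$. If also $\sum_{i\in S}a_i\le K\sum_{j\le|S|}1/j$ for all $S\subseteq[d]$, then $\|Ju\|_1\le K\|u\|_M$ and $\|J\|_{p\to q}\le Kb(p,q)$.
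\end{lemma}

\begin{proof}
The first claim follows from $\|Ju\|_1\le\sum_ia_i|u_i|$ and $|(Ju)_i|\le a_i\|u\|_\infty$. Under the extra hypothesis, summation by parts gives $\sum_ia_i|u_i|\le K\|u\|_M$. By \eqref{eq:mac} and duality, $\|a\|_{s'}\le K\min\{s,\ln(ed)\}$ for all $s\in[1,\infty]$. Take $s=p$ and $s=q'$.
\end{proof}

By \cite[Appendix B]{EMMZ20}, \PL\ is continuous and piecewise linear. After the coordinates are sorted, each of its Jacobians has, for some $s\le d$, the entries
\[
J_{11}=\frac{s-1}s,\qquad J_{j1}=-\frac1s,\qquad J_{jj}=\frac1j,\qquad J_{ij}=-\frac1{j(j-1)}\qquad(1\le i<j\le s),
\]
and zeros elsewhere. For $s=3$ we have $J_{12}\ne J_{21}$, so \PL\ is not a gradient. The off-diagonal entries are nonpositive, and all rows and columns sum to zero. Hence $J+J^{\mathsf T}$ is diagonally dominant with nonnegative diagonal, which gives monotonicity. Lemma~\ref{lem:rows} applies with $a_i=2/i$ and $K=2$. \qed

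\section{The Construction of \FR}\label{app:upper}

\subsection{Properties of the Matrix $T$}

Put $\theta=\pi/k=\alpha\pi/2\in[0,\pi/3]$.

\begin{lemma}\label{lem:T}
The matrix $T$ has the following properties.
\begin{enumerate}
\item If $v\in\mathbb C^n$ is nonzero and $\sum_rv_r=0$, then $\re v^*Tv>0$ and $|\arg v^*Tv|\le\theta$.
\item If $m\in\Delta_{n-1}$ and $\psi\in Tm+\R\one$, then $\psi_r-\psi_{r+1}\ge(Pm)_r/80$ for $r<n$, and $\psi_1-\psi_n\le4n^{1-\alpha}$.
\item For each $u\in\R^n$ there is a unique $v$ with $\sum_rv_r=0$ and $u\in Tv+\R\one$. Write $v=Lu$. For every nonzero diagonal matrix $A\ge0$, the inverse $W=(A+L)^{-1}$ exists, and $\|AW\|_{1\to1}\le3$ and $\|AW^{\mathsf T}\|_{1\to1}\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v$ with zero sum, let $V_r=v_1+\dots+v_r$, so that $V_0=V_n=0$. Let $V(z)=\sum_rV_rz^r$. Then $\sum_rv_rz^r=(1-z)V(z)$, and for $1\le r<n$,
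\begin{equation}\label{eq:gen}
(Gv)_r-(Gv)_{r+1}=\sum_s\kappa_{r-s}v_s=[z^r]\,(1-z)^\alpha V(z).
\end{equation}

\emph{Proof of 1.} Summation by parts and Parseval's identity give, with $z=e^{\ii\xi}$,
\[
v^*Tv=\frac1{2\pi}\int_{-\pi}^{\pi}\sigma(z)|V(z)|^2\,d\xi,\qquad\sigma(z)=(1-z)^\alpha-\tfrac1{40}\widehat P(z)|1-z|^2 .
\]
Here $\widehat P(z)=\sum_{j\in\mathbb Z}(2/3)^{|j|}z^j\in(0,5]$. Let $\xi\ne0$ and $s=|1-z|\le\min\{2,|\xi|\}$. The number $(1-z)^\alpha$ has modulus $s^\alpha\ge s/2$. Its argument has absolute value $\theta(1-|\xi|/\pi)<\pi/3$. Hence $\re\sigma>s/4-s^2/8\ge0$. By concavity of the sine,
\[
\sin\theta\,\re\sigma-\cos\theta\,|\im\sigma|\ \ge\ s^\alpha\sin\frac{\theta|\xi|}\pi-\frac{s^2}8\sin\theta\ \ge\ s^2\sin\theta\Big(\frac1{2\pi}-\frac18\Big)\ \ge\ 0 .
\]
So $\sigma$ takes values in the convex sector $|\arg|\le\theta$, and the claim follows.

\emph{Proof of 2.} If $r<s$, then $T_{rs}-T_{r+1,s}=P_{rs}/80$. If $r\ge s$, this difference is $\kappa_{r-s}-P_{rs}/120$. The first factor in the product defining $\kappa_j$ is at least $1/3$ and the others are at least $2/3$, so $\kappa_{r-s}\ge P_{rs}/3$. This proves the first inequality. Also $\kappa_j\le\exp(-\alpha\sum_{l\le j}1/l)\le(j+1)^{-\alpha}$. Therefore
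\[
\psi_1-\psi_n\le\sum_{j=0}^{n-1}\kappa_j+\frac1{40}\le\frac{n^{1-\alpha}}{1-\alpha}+\frac1{40}\le4n^{1-\alpha}.
\]

\emph{Proof of 3.} We first treat $G$ in place of $T$. Write $(1-z)^{-\alpha}=\sum_j\beta_jz^j$ and $\eta_j=\beta_j-\beta_{j+1}=(1-\alpha)\beta_j/(j+1)$. Both sequences lie in $[0,1]$ and are nonincreasing. By \eqref{eq:gen}, a vector $v$ with zero sum satisfies $u\in Gv+\R\one$ exactly when
\[
V_r=\sum_{s=1}^r\beta_{r-s}(u_s-u_{s+1})=\beta_{r-1}u_1+\sum_{s=2}^r\eta_{r-s}u_s-u_{r+1}\qquad(1\le r<n).
\]
This defines a linear map $v=L_0u$. As $r$ runs from $0$ to $n$, the coefficient of $u_s$ in $V_r$ increases only at the step from $s-1$ to $s$, and there by at most $2$. So $L_0$ has nonpositive off-diagonal entries and diagonal entries at most $2$. Its columns sum to zero by construction, and its rows sum to zero because $L_0\one=0$. Thus $\|L_0\|_{1\to1}\le4$. Since $\|P\|_{1\to1}\le5$, the matrix $E=L_0P/40$ has $\|E\|_{1\to1}\le1/2$.

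The conditions $\sum_r v_r=0$ and $u\in Tv+\R\one$ now say that $v=L_0u+Ev$. This has a unique solution, and $L=\sum_{j\ge0}E^jL_0$.

Let $U=(A+L)u$ and $v=Lu=U-Au$. Then $(A+L_0)u=U-Ev$. The signs and column sums of $L_0$ give $\ip{\operatorname{sign}u}{L_0u}\ge0$. Hence
\[
\|Au\|_1\le\ip{\operatorname{sign}u}{(A+L_0)u}\le\|U\|_1+\tfrac12\big(\|U\|_1+\|Au\|_1\big),
\]
that is, $\|Au\|_1\le3\|U\|_1$. If $U=0$, then $Au=0$ and $v=0$. So $u$ is constant, and it vanishes because $A\ne0$. Thus $W$ exists and $\|AW\|_{1\to1}\le3$. Finally, $L^{\mathsf T}=\sum_j(L_0^{\mathsf T}P/40)^jL_0^{\mathsf T}$, and $L_0^{\mathsf T}$ has the same signs, diagonal and sums as $L_0$. The same estimate gives $\|AW^{\mathsf T}\|_{1\to1}\le3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We work with the unscaled function $f$ of Definition~\ref{def:fr}. We show that it is $6n^{1-\alpha}$-approximate in the worst case, that it is $k$-monotone, and that its Jacobians satisfy Lemma~\ref{lem:rows} with $K=O(1)$. Rescaling then gives the theorem.

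\paragraph{Existence and uniqueness.} Fix $x$. For $m\in\Delta_{n-1}$, consider $\sum_{i,r}\varphi_r(x_i-(Tm)_r-\tau)$ as a function of $\tau$. It is continuous, it decreases from $e\,nd$ to $0$, and it decreases strictly where it is positive. So it equals $1$ at a unique $\tau(m)$, which is continuous in $m$. Brouwer's theorem gives a fixed point of the map $m\mapsto\big(\sum_i\varphi_r(x_i-(Tm)_r-\tau(m))\big)_r$, and this solves \eqref{eq:fix}.

Two solutions satisfy $\ip{m-m'}{\psi-\psi'}\le0$, since each $\varphi_r$ is nondecreasing. Lemma~\ref{lem:T}(1) gives $m=m'$, and the uniqueness of $\tau(m)$ gives $\psi=\psi'$. Also $\sum_if_i=\sum_rm_r=1$.

\paragraph{The Jacobian.} Fix $m^0\in\Delta_{n-1}$. The system \eqref{eq:fix} is equivalent to
\[
m^0+L(\psi-Tm^0)=\Big(\sum_i\varphi_r(x_i-\psi_r)\Big)_r .
\]
Let $D_{ir}=\varphi_r'(x_i-\psi_r)\ge0$, $a_i=\sum_rD_{ir}$, and $A=\diag(\sum_iD_{ir})_r$. We have $A\ne0$, because $\varphi_r'>0$ wherever $\varphi_r>0$. By Lemma~\ref{lem:T}(3) and the implicit function theorem, $\psi$ is a $C^\infty$ function of $x$ with derivative $WD^{\mathsf T}$. So $f$ is $C^\infty$, with Jacobian
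\[
J=\diag(a)-DWD^{\mathsf T}.
\]
Column $i$ of $DWD^{\mathsf T}$ has $\ell_1$ norm at most $\|AWD^{\mathsf T}e_i\|_1\le3a_i$. The same holds for row $i$, using $W^{\mathsf T}$. So row $i$ and column $i$ of $J$ have $\ell_1$ norm at most $4a_i$.

\paragraph{Proof of 1.} Since $\varphi_1(\max x-\psi_1)\le m_1\le1$, we have $\max x\le\psi_1+2$. By Lemma~\ref{lem:T}(2) the thresholds decrease. So $f_i>0$ implies $x_i>\psi_n\ge\max x-2-4n^{1-\alpha}\ge\max x-6n^{1-\alpha}$.

\paragraph{Proof of 2.} Let $k$ be finite, and let $(m^j,\psi^j)$ be the solutions along a cycle $x^1,\dots,x^k$. A nondecreasing function on $\R$ is the derivative of a convex function, so each $\varphi_r$ satisfies \eqref{eq:cyc} on the cycle $(x_i^j-\psi_r^j)_j$. Summing over $i$ and $r$ gives
\[
\sum_j\ip{f(x^j)}{x^{j+1}-x^j}\le\sum_j\ip{m^j}{\psi^{j+1}-\psi^j}=-\sum_j\ip{Tm^j}{m^j-m^{j-1}} .
\]
Expand $m^j=\sum_{l=0}^{k-1}\omega^{lj}v_l$, where $\omega=e^{2\pi\ii/k}$. For $l\ne0$ the vector $v_l$ has zero sum. The right side above equals $-k\sum_{l\ne0}\re\big[(1-\omega^l)\,v_l^*Tv_l\big]$. Since $|\arg(1-\omega^l)|\le\pi/2-\theta$, this is nonpositive by Lemma~\ref{lem:T}(1). For $k=\infty$ the numbers $v_l^*Tv_l$ are real and nonnegative, so the same argument covers cycles of every length.

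\paragraph{Proof of 3.} Let $S\subseteq[d]$ be nonempty, and put $\lambda=\ln(e|S|)\le2\sum_{j\le|S|}1/j$. It suffices to show that $\sum_{i\in S}\sum_rD_{ir}=O(\lambda)$.

Put $\lambda_r=2^r/(Pm)_r$. Since $(Pm)_{r+1}\le\frac32(Pm)_r$ and $m_r\le(Pm)_r$,
\begin{equation}\label{eq:lam}
\lambda_{r+1}\ge\tfrac43\lambda_r\qquad\text{and}\qquad2^{-r}m_r\le1/\lambda_r .
\end{equation}
Only pairs $(i,r)$ with $x_i>\psi_r$ contribute. For such a pair let $\ell=2^r/(x_i-\psi_r)$. Then
\[
D_{ir}=2^{-r}\ell^2\varphi_r(x_i-\psi_r)=2^{-r}\ell^2e^{1-\ell}\le3\cdot2^{-r}e^{1-\ell/2}.
\]
We split the pairs with $i\in S$ into three classes.
\begin{itemize}
\item Pairs with $\ell>2\lambda$. Here $D_{ir}\le3\cdot2^{-r}/|S|$, so these contribute at most $3$.
\item Pairs with $r<n$ and $\ell>240\lambda_r$. By Lemma~\ref{lem:T}(2), $x_i-\psi_r<(Pm)_r/240\le(\psi_r-\psi_{r+1})/3$. Thus $x_i-\psi_{r+1}\ge4(x_i-\psi_r)$, and $\varphi_{r+1}(x_i-\psi_{r+1})\ge e^{1-\ell/2}$. These pairs contribute at most $3\sum_{r<n}2^{-r}m_{r+1}\le3$.
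\item The remaining pairs. Level $n$ contributes at most $2^{-n}(2\lambda)^2\le4\lambda$, because $2^n\ge\ln(ed)$. A level $r<n$ contributes at most $2^{-r}m_r\min\{2\lambda,240\lambda_r\}^2=O(\min\{\lambda^2/\lambda_r,\lambda_r\})$. By \eqref{eq:lam} these bounds are dominated by two geometric series, with sum $O(\lambda)$.
\end{itemize}
This proves the theorem. \qed

\section{Proof of the Lower Bound in Section~\ref{sec:lower}}\label{app:lower}

We group the options into blocks of increasing size. Smoothness forces a gap in value below the blocks that carry probability. We then move probability around a closed loop through the blocks. A consequence of $k$-monotonicity bounds the gaps that the loop meets in terms of the approximation error.

\subsection{An Inequality for Holomorphic Discs}

\begin{lemma}\label{lem:disc}
Let $3\le k\le\infty$ and $\theta=\pi/k$. Let $\Psi:\R^N\to\R^N$ be smooth and $k$-monotone. Let $H$ be a holomorphic map from a neighborhood of the closed unit disc to $\mathbb C^N$. Then
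\[
\int_0^{2\pi}\Big\langle\Psi\big(\re H(e^{\ii t})\big),\ \frac d{dt}\re\big(e^{\ii\theta}H(e^{\ii t})\big)\Big\rangle\,dt\le0 .
\]
\end{lemma}

\begin{proof}
The case $k=\infty$ follows by letting $k\to\infty$, so let $k$ be finite. Let $J$ be the Jacobian of $\Psi$ at a point $y$, and let $u,v\in\R^N$. Apply \eqref{eq:cyc} to the points $y+\eta(u\cos2j\theta+v\sin2j\theta)$, $1\le j\le k$. Dividing by $\eta^2k\sin\theta$ and letting $\eta\to0$ gives
\begin{equation}\label{eq:sector}
\cos\theta\,\big(\ip{Ju}v-\ip{Jv}u\big)-\sin\theta\,\big(\ip{Ju}u+\ip{Jv}v\big)\le0 .
\end{equation}
Let $m=\re H$. By the Cauchy--Riemann equations, the integral in the lemma equals
\[
\cos\theta\int_0^{2\pi}\ip{\Psi(m)}{\partial_tm}\,dt-\sin\theta\int_0^{2\pi}\ip{\Psi(m)}{\partial_\nu m}\,dt,
\]
where $\partial_\nu$ is the outward normal derivative. Apply Green's theorem to the first term and the divergence theorem to the second. Since $m$ is harmonic, the result is the integral over the disc of the left side of \eqref{eq:sector}, with $J=D\Psi(m)$ and with $u,v$ the two partial derivatives of $m$.
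\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We have $f_1(4e_1)\ge3/4$ and $f_2(4e_2)\ge3/4$. Taking $p=2$ gives $\Lambda\ge1/16$. This covers $k=2$ and bounded $d$. From now on let $k\ge3$, $\theta=\pi/k$, and $n=\lfloor\log_2\log_2d\rfloor-1\ge80$.

\paragraph{Setup.} Convolve $f$ with a smooth probability density supported on $[-\frac12,\frac12]^d$. Then replace it by the average of $\sigma^{-1}f(\sigma x)$ over all permutations $\sigma$. Both steps preserve $k$-monotonicity and the Lipschitz bounds. So we may assume that $f$ is smooth and $2$-approximate, and that $f(\sigma x)=\sigma f(x)$.

Let $N=2^n$, so that $d\ge4^N$. Partition $[d]$ into blocks $B_1,\dots,B_N$ with $|B_j|=2^j$ for $j<N$. Then $|B_N|\ge d/2$. For $y\in\R^N$, define
\[
x(y)=\sum_jy_j\one_{B_j},\qquad F_j(y)=\sum_{i\in B_j}f_i(x(y)).
\]
Then $F$ is a smooth, $k$-monotone, $2$-approximate soft-max function on $\R^N$. By symmetry, $f(x(y))$ equals $F_j(y)/|B_j|$ on $B_j$.

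\paragraph{The disc.} Let $\rho=1-40/n$, and define
\[
h(z)=\frac{e^{-\ii\theta/2}}{\cos(\theta/2)}\Big(\frac{1+\rho z}{1-\rho z}\Big)^{1-1/k},\qquad\mu(t)=\re h(e^{\ii t}),\qquad w(t)=\re\big(e^{\ii\theta}h(e^{\ii t})\big).
\]
For $|z|<1/\rho$ we have $-\pi/2<\arg h<\pi/2-\theta$. So $\re h$ and $\re(e^{\ii\theta}h)$ are positive and harmonic there, and both equal $1$ at the origin. Hence $\mu$ and $w$ have mean $1$.

Harnack's inequality gives $\mu\ge\frac{1-\rho}{1+\rho}\ge20/n$. It also gives $|(\ln\mu)'|,|(\ln w)'|\le\frac{2\rho}{1-\rho^2}\le n/40$. Since $e^{\pi/10}<7/5$,
\begin{equation}\label{eq:harnack}
\mu(s)\ge\tfrac57\mu(t)\quad\text{and}\quad w(s)\ge\tfrac57w(t)\qquad\text{whenever }|s-t|\le4\pi/n .
\end{equation}
Moreover $\mu(0)=w(0)\ge(n/40)^{1-1/k}$. Integrating over $[0,4\pi/n]$ gives
\begin{equation}\label{eq:muw}
\int_0^{2\pi}\mu w\,dt=\Omega(n^{1-2/k}).
\end{equation}

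For $0\le r<n$, let \emph{level $r$} consist of the indices $2^r\le j<2^{r+1}$. Choose $0=t_0<t_1<\dots<t_{N-1}=2\pi$ with $t_j-t_{j-1}=2\pi/(n2^r)$ for $j$ in level $r$. The intervals of level $r$ fill $[\tau_r,\tau_{r+1}]$, where $\tau_r=2\pi r/n$. Define
\[
H_j(z)=\frac1{4\pi}\int_{t_{j-1}}^{t_j}h(e^{\ii s}z)\,ds\quad(j<N),\qquad H_N(z)=\frac12,\qquad m(t)=\re H(e^{\ii t}).
\]
For every $t$, the vector $m=m(t)$ is a positive probability vector. It satisfies
\begin{equation}\label{eq:strict}
\begin{gathered}
m_{j+1}<\tfrac32m_j\quad(j\le N-2),\qquad m_j>\frac{\mu(t+\tau_r)}{3n2^r}\quad(j\text{ in level }r),\\
m_N>\frac13,\qquad\frac{m_N}{|B_N|}<\frac{m_{N-1}}{|B_{N-1}|}.
\end{gathered}
\end{equation}
The first two inequalities follow from \eqref{eq:harnack}. In the last one, the left side is at most $4^{-N}$, and the right side is at least $2^{-N}/(n^22^n)>4^{-N}$.

\paragraph{Inverting the soft-max function.} For $\varepsilon>0$, the map $y\mapsto F(y)+\varepsilon y$ is smooth and strongly monotone, hence a diffeomorphism of $\R^N$. Its inverse $\Psi$ is $k$-monotone. Put $y=y(t)=\Psi(m(t))$, so that $m=F(y)+\varepsilon y$.

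Summing the coordinates gives $\sum_jy_j=0$. Also $\ip my\ge\ip{F(y)}y\ge\max y-2$, so $\max y-y_j\le2/m_j$ for all $j$. Hence $y(t)$ is bounded uniformly in $t$ and $\varepsilon$. It follows that $\widetilde m(t)=F(y(t))$ tends to $m(t)$ uniformly as $\varepsilon\to0$. By compactness we can fix $\varepsilon$ so that $\widetilde m(t)$ satisfies the strict inequalities \eqref{eq:strict} for all $t$.

The numbers $\widetilde m_j/|B_j|$ are then strictly decreasing in $j$. Monotonicity of $f$, applied to $x=x(y)$ and to $x$ with two coordinates exchanged, gives $(x_i-x_{i'})(f_i(x)-f_{i'}(x))\ge0$. Therefore the gaps $g_j=y_j-y_{j+1}$ are nonnegative. Since $F$ is $2$-approximate and $\widetilde m_N>1/3$,
\begin{equation}\label{eq:range}
y_1-y_N\le6 .
\end{equation}

\paragraph{Probability forces a gap.} Fix $t$ and $1\le r<n$. Let $\Gamma_r(t)$ be the sum of $g_j$ over level $r$. The level has $2^{r-1}$ even indices. By Markov's inequality, a set $Q$ of at least half of them satisfies $g_j\le2^{2-r}\Gamma_r$. Let $\sigma$ be a permutation that exchanges $B_j$ with half of $B_{j+1}$ for each $j\in Q$, and fixes everything else.

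Put $p=2^{r+1}$. The permutation moves fewer than $2^p$ coordinates. Both $x-\sigma x$ and $f(x)-f(\sigma x)=f(x)-\sigma f(x)$ are supported on those coordinates. Hence
\[
\|f(x)-f(\sigma x)\|_1\le2\|f(x)-f(\sigma x)\|_{p'}\le2\Lambda p\,\|x-\sigma x\|_p\le4\Lambda p\,\|x-\sigma x\|_\infty\le32\Lambda\Gamma_r .
\]
By \eqref{eq:strict}, the left side equals
\[
\sum_{j\in Q}(2\widetilde m_j-\widetilde m_{j+1})\ge\frac12\sum_{j\in Q}\widetilde m_j\ge\frac{\mu(t+\tau_r)}{24n}.
\]
We conclude that
\begin{equation}\label{eq:gap}
\Gamma_r(t)\ge\frac{\mu(t+\tau_r)}{768\,n\Lambda}.
\end{equation}

\paragraph{Closing the loop.} For $j<N$ we have $\frac d{dt}\re(e^{\ii\theta}H_j(e^{\ii t}))=\frac1{4\pi}\big(w(t+t_j)-w(t+t_{j-1})\big)$. For $j=N$ the derivative is zero. Apply Lemma~\ref{lem:disc} and sum by parts in $j$, using $w(t+t_0)=w(t+t_{N-1})=w(t)$. With \eqref{eq:range} this gives
\[
\int_0^{2\pi}\sum_{j<N}g_j(t)\,w(t+t_j)\,dt\le\int_0^{2\pi}\big(y_1(t)-y_N(t)\big)w(t)\,dt\le12\pi .
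\]
Every term on the left is nonnegative. By \eqref{eq:harnack} and \eqref{eq:gap}, the left side is at least
\[
\frac57\sum_{r=1}^{n-1}\int_0^{2\pi}\Gamma_r(t)\,w(t+\tau_r)\,dt\ge\frac57\cdot\frac{n-1}{768\,n\Lambda}\int_0^{2\pi}\mu w\,dt .
\]
Now \eqref{eq:muw} gives $\Lambda=\Omega(n^{1-2/k})$. \qed

\section{Proofs for Section~\ref{sec:other}}\label{app:other}

\subsection{Proof of Proposition~\ref{prop:entmax}}

Let $c=b(p,q)+1$, and let $f_i(x)=(x_i-\tau)_+^c$ with $\tau$ chosen so that $\sum_if_i=1$. Since $\max x-\tau\le1$, this function is $1$-approximate in the worst case. It is $C^1$, with Jacobian $\diag(a)-aa^{\mathsf T}/\|a\|_1$, where $a_i=cf_i^{1-1/c}$. This matrix is symmetric and positive semidefinite, so $f$ is a gradient. Its row $i$ has $\ell_1$ norm at most $2a_i$.

We have $\|a\|_{c'}=c$. If $b(p,q)=p$, then $\|a\|_{p'}\le c$. If $b(p,q)=q'$, then $\|a\|_q\le c$. Otherwise $\|a\|_1\le d^{1/c}c\le ec$. In every case Lemma~\ref{lem:rows} gives $\Lip_{p,q}(f)\le2ec$. \qed

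\subsection{Proof of Theorem~\ref{thm:general}}

\paragraph{Proof of 1.} Let $X$ and $Y$ be the input and output norms, and let $R=\max_{i\ne j}\|e_i-e_j\|_{X^*}\|e_i-e_j\|_Y$. At a point where its output is $\pi$, the exponential mechanism has Jacobian $\ln d\sum_{i<j}\pi_i\pi_j(e_i-e_j)(e_i-e_j)^{\mathsf T}$. The norm of this matrix is at most $\frac12R\ln d$.

Now let $f$ be $1$-approximate and $L$-Lipschitz, and let $i,j$ attain $R$. Choose $u$ with $u_i-u_j=4$ and $\|u\|_X=4/\|e_i-e_j\|_{X^*}$. Let $x_i=x_j=0$, and let the other coordinates of $x$ tend to $-\infty$. Then $f_j(x+u)\le1/4$ and $f_i(x-u)\le1/4$, and at both points the probability outside $\{i,j\}$ tends to zero. So $f(x+u)-f(x-u)=c(e_i-e_j)+o(1)$ with $c\ge1/2$. This gives $L\ge R/16$.

\paragraph{Proof of 2.} The approximation guarantee is immediate. The probability that $\First^1$ picks an index at most $j$ is $(1-\max x+\max_{i\le j}x_i)_+$. So the function is continuous and piecewise linear. At a generic $x$, let $i_1<\dots<i_s$ be the indices whose values exceed $\max x-1$ and all earlier values. Only these indices have positive probability, namely
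\[
f_{i_1}=1+x_{i_1}-x_{i_s},\qquad f_{i_l}=x_{i_l}-x_{i_{l-1}}\quad(2\le l\le s).
\]
On these indices the Jacobian $J$ is the identity minus a cyclic permutation matrix, and elsewhere it is zero. Thus $\ip{Ju}u\ge0$, and
\[
\|Ju\|_1\le|u_{i_1}|+\sum_{l\ge2}|u_{i_l}-u_{i_{l-1}}|+|u_{i_s}|\le\|u\|_V .
\]

\paragraph{Proof of 3.} Let $n=\lfloor\log_2d\rfloor$ and $I_0=[2^n]$. Let $I_t$ be the left or the right half of $I_{t-1}$, chosen by a fair coin, and put $\xi_t=\one_{I_t}-\one_{I_{t-1}\setminus I_t}$. These are martingale differences with
\begin{equation}\label{eq:incr}
\|\xi_t\|_V\le4\qquad\text{and}\qquad\|\xi_t\|_\infty\le1 .
\end{equation}
Also $\max(\xi_1+\dots+\xi_\ell)=\ell$ for $\ell\le n$.

First let $f=\nabla\Phi$ with $\Phi$ convex. Put $Z=\xi_1+\dots+\xi_n$, and let $s>0$. By \eqref{eq:incr}, $\Phi(x+s\xi_t)\le\Phi(x)+s\ip{f(x)}{\xi_t}+2Ls^2$. Hence $\E\Phi(sZ)-\Phi(0)\le2Ls^2n$. On the other hand, convexity gives
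\[
\E\Phi(sZ)-\Phi(0)\ge\E\ip{f(0)}{sZ/2}+\E\ip{f(sZ/2)}{sZ/2}\ge sn/2-1 .
\]
Taking $s=4/n$ yields $L\ge n/32$.

Now let $f$ be $3$-monotone. Let $K_\ell$ be the least constant such that $\E\ip{f(x+sZ)}Z\le K_\ell s$ for all $x$, all $s>0$, and all sums $Z$ of $\ell$ martingale differences satisfying \eqref{eq:incr}. Then $K_1\le4L$. We claim that $K_{2\ell}\le(2+\sqrt3)K_\ell$.

Split a sum of $2\ell$ differences into its two halves $Z_1$ and $Z_2$. Let $c=\sqrt3/2$, and consider the cycle
\[
x^1=x+s(Z_1+Z_2),\qquad x^2=x+s(1+c)Z_1+\tfrac s2Z_2,\qquad x^3=x+s(1+c)Z_1 .
\]
For this cycle, \eqref{eq:cyc} reads
\[
c\ip{f(x^1)}{Z_1}\le\tfrac12\ip{f(x^1)}{Z_2}+\tfrac12\ip{f(x^2)}{Z_2}+c\ip{f(x^3)}{Z_1}-\ip{f(x^3)}{Z_2}.
\]
Take expectations, conditioning on the first $\ell$ steps in the terms paired with $Z_2$. The last term has mean zero, and the right side is at most $(\frac12+\frac14+c(1+c))K_\ell s$. So $\E\ip{f(x^1)}{Z_1}\le(1+\sqrt3)K_\ell s$. Adding $\E\ip{f(x^1)}{Z_2}\le K_\ell s$ proves the claim.

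Let $\ell>n/2$ be the largest power of two not exceeding $n$. Since $2+\sqrt3<2^{1.9}$, we have $K_\ell\le4L\ell^{1.9}$. The approximation guarantee at $s(\xi_1+\dots+\xi_\ell)$ gives $s\ell-1\le K_\ell s^2$. With $s=2/\ell$ this becomes $K_\ell\ge\ell^2/4$. Therefore $L\ge\ell^{1/10}/16\ge n^{1/10}/32$. \qed

\end{document}
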